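# When Can the Exponential Mechanism Be Improved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the private selection of a low-loss candidate when the candidates carry prior weights. The standard solution is the exponential mechanism. For a uniform prior on a finite set, McKenna and Sheldon found an equally private mechanism that is never worse and is sometimes better. We determine exactly which priors allow such an improvement. The exponential mechanism is admissible if and only if its prior is atomless or a point mass. Its entire loss distribution can be improved if and only if the prior has at least two atoms. In that case, a data-independent rule combines three draws of the mechanism into a better output with the privacy cost of one draw. For finite candidate sets with well-separated leaders, we also find the best possible gain, up to a factor $e^{2\varepsilon}$. The gain can approach a factor of four, compared with two for uniform priors.

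## 1 Introduction

We consider a basic selection problem: given a prior $\pi$ over candidates and a loss $L$ computed from sensitive data, how well can one privately choose a candidate of small loss? The exponential mechanism (McSherry and Talwar, 2007) samples from the distribution proportional to $e^{-\varepsilon L}\pi$. It underlies private PAC learning (Kasiviswanathan et al., 2008), private convex risk minimization (Bassily et al., 2014), and private posterior sampling (Wang et al., 2015). Depending on the application, $\pi$ may be uniform, may favor simple hypotheses, or may have a density.

### 1.1 Improvement on every input

Worst-case optimality does not rule out a competitor that is equally private, never less accurate, and sometimes more accurate. McKenna and Sheldon (2020) found such a competitor, *permute-and-flip*, which reduces the error by up to a factor of two. Their result applies to a uniform prior on a finite set. It leaves open which other priors allow an improvement, how large the improvement can be, and whether it can be obtained when the candidates are too numerous to list. We address all three questions.

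### 1.2 Problem setup

Let $H$ be a standard Borel space of candidates and let $\pi$ be a probability measure on it. A *record* is a measurable loss function $\ell:H\to[0,1]$. A *dataset* $D$ is a finite multiset of records, with total loss $L_D=\sum_{\ell\in D}\ell$.

A mechanism $M$ assigns a distribution $M_D$ on $H$ to each dataset. For a fixed $\varepsilon>0$, it is *private* if $M_D(B)\le e^\varepsilon M_{D'}(B)$ for every event $B$ whenever $D$ and $D'$ differ by adding or removing a record. Its error is
$$\operatorname{err}(M;D)=\mathbb E_{h\sim M_D}[L_D(h)]-\inf L_D .$$
The exponential mechanism is $G_D(dh)\propto e^{-\varepsilon L_D(h)}\pi(dh)$. We seek private mechanisms whose error never exceeds that of $G$.

### 1.3 Contributions

**A characterization.** Some private mechanism is never worse than $G$, and sometimes better, if and only if $\pi$ has an atom and is not a point mass. If every tail probability of the loss must be no worse, the condition is that $\pi$ has at least two atoms (Theorem 10). In particular, permute-and-flip has no analog for continuous priors.

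**The $M^{\rm three}$ mechanism.** We give a rule that combines three independent draws from $G_D$ without looking at the data. Its output is $\varepsilon$-private, although composition would only give $3\varepsilon$. Its error is strictly smaller than that of $G$ whenever two atoms have different losses (Section 5).

**The optimal gain.** Suppose $H$ is finite, and the best candidate $r$ and the runner-up $s$ separate from each other and from the rest as data accumulate. We construct a single mechanism, never worse than $G$, whose error relative to $G$ tends to
$$\kappa(a)=\begin{cases}\dfrac1{4(1-a)}&a\le 1/2,\\[2mm] a&a\ge1/2,\end{cases}\qquad\text{where } a=\frac{\pi(\{r\})}{\pi(\{r,s\})}. \tag{1}$$
No private mechanism that is never worse than $G$ achieves a limit below $e^{-2\varepsilon}\kappa(a)$ (Section 6).

**Impossibility results.** A private mechanism whose loss tails are never worse than those of $G$ cannot reduce the error by more than a factor $4e^\varepsilon$ on any dataset. For uniform priors the limit is $1+e^\varepsilon$, so the factor two of permute-and-flip is best possible as $\varepsilon\to0$. Every improvement must also give up the bounded-range property of $G$ (Section 8).

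## 2 Related work

**Permute-and-flip.** This mechanism visits the candidates in uniformly random order and stops at $h$ with probability $e^{-\varepsilon(L(h)-\min L)}$. McKenna and Sheldon (2020), the closest work to ours, prove that it stochastically dominates the exponential mechanism with a uniform prior. They also establish a Pareto optimality property among symmetric, shift-invariant, monotone mechanisms. Ding et al. (2021) identify it with report-noisy-max under exponential noise. Later applications include language-model decoding (Zhao et al., 2024) and symbolic trajectories (Benvenuti et al., 2026). For nonuniform priors, the only dominance guarantee we know of comes from duplicating candidates, which we discuss in Section 3.1.

**Optimal private mechanisms.** Ghosh et al. (2009) give a universally optimal mechanism for a single count, and Aldà and Simon (2017) study average-case optimality of the exponential mechanism for particular problems. The large margin mechanism (Chaudhuri et al., 2014) gains on favorable inputs under approximate privacy, but is not guaranteed to match $G$ on all inputs. Our lower bounds use group privacy, as packing arguments do (Hardt and Talwar, 2010).

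**Admissible selection.** Bhaskara et al. (2026) study admissibility for non-private selection from noisy estimates. We adapt two of their arguments. One pins down a dominating rule by examining near-ties. The other tests admissibility on an instance with a rare but valuable candidate.

## 3 Preliminaries

Write $\pi_h=\pi(\{h\})$, and call $h$ an *atom* if $\pi_h>0$. Since $L_D$ is bounded, $G_D$ has the same atoms as $\pi$. Let $\operatorname{osc}f=\sup f-\inf f$.

**Definition 1 (Dominance and admissibility).** $M$ *dominates* $N$ if $\operatorname{err}(M;D)\le\operatorname{err}(N;D)$ for all $D$. It *stochastically dominates* $N$ if $M_D(L_D\ge t)\le N_D(L_D\ge t)$ for all $D$ and $t$, which implies dominance. Either relation is *strict* if $M$ has smaller error on some dataset. A mechanism is *(stochastically) admissible* if no private mechanism strictly (stochastically) dominates it.

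**Definition 2 (Stability).** A mechanism is *stable* if it depends only on the total loss and, for all bounded measurable $L,L'$ and all events $B$,
$$M_{L'}(B)\le e^{\varepsilon\operatorname{osc}(L-L')}M_L(B).$$

Stable mechanisms are private, and $G$ is stable. All our constructions are stable, so they also apply to any bounded score $q$ of sensitivity $\Delta$ by taking $L=-q/(2\Delta)$. Our lower bounds allow mechanisms that inspect the whole dataset. They rely on *group privacy*: adding $k$ records changes any probability by a factor of at most $e^{k\varepsilon}$.

### 3.1 Failure of direct adaptations

There are three obvious ways to insert a prior into permute-and-flip.

*Weighting the order.* One can visit the candidates by sampling from $\pi$ without replacement. For $\pi=(a,1-a)$, the first candidate is then chosen with probability $a$ on the empty dataset. One record that charges unit loss to the second candidate raises this to $a+(1-a)(1-e^{-\varepsilon})$. This violates privacy when $a<1/(1+e^\varepsilon)$.

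*Shifting the losses.* One can run permute-and-flip on $L(h)-b_h/\varepsilon$ for fixed offsets $b_h$. This is private, but no offsets give dominance when $\pi\propto(1,2,4)$. To see this, take a pair with $\pi_i<\pi_j$ and send the third loss to infinity. A dominating rule must choose $i$ at least as often as $G$ when $i$ is better, and at most as often when $i$ is worse. By continuity it agrees with $G$ at a tie (the argument of Bhaskara et al., 2026). This forces $e^{b_i-b_j}=2\pi_i/(\pi_i+\pi_j)$. The three pairs then require $\frac23\cdot\frac23=\frac25$, a contradiction.

*Duplicating candidates.* If $\pi_h=k_h/N$ for integers $k_h$, one can run permute-and-flip on $k_h$ copies of each $h$. This does dominate $G$. However, when $r$ leads by a large margin, its error relative to $G$ tends to $k_r/(k_r+1)$. For $\pi=(0.49,0.51)$ it saves about 2% of the error, whereas (1) saves about half.

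## 4 Warm up: Two candidates

Let $\pi=(a,1-a)$ with $0<a<1$, and let $p$ be the probability that $G$ assigns to the first candidate. Then $p>a$ exactly when that candidate has the smaller loss.

Let $\Phi$ be the Laplace distribution function, equal to $e^x/2$ for $x\le0$ and to $1-e^{-x}/2$ for $x\ge0$. Writing $\operatorname{logit}p=\ln\frac p{1-p}$, we choose the first candidate with probability
$$\Lambda_a(p)=\Phi\big(\Phi^{-1}(a)+\operatorname{logit}p-\operatorname{logit}a\big).$$
This rule agrees with the prior at a tie and then moves as fast as stability permits. A discrete version of the same extremal curve appears in private partition selection (Desfontaines et al., 2022). The rule treats the candidates symmetrically, since $\Lambda_{1-a}(1-p)=1-\Lambda_a(p)$.

**Lemma 1.** *Let $\Lambda=\Lambda_a(p)$ and $\Gamma=\Lambda-p$. Then:*

1. *The derivative of $\Lambda$ with respect to $\operatorname{logit}p$ is $\min\{\Lambda,1-\Lambda\}$.*
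2. *$\Gamma$ has the same sign as $p-a$.*
3. *$-\frac34p\le\Gamma\le\min\big\{\frac{p^2}{1-p},\frac35p\big\}$.*
4. *$(1-\Lambda)/(1-p)\to\kappa(a)$ as $p\to1$.*

The proof is in Appendix A.1. With two candidates, Part 1 gives stability, Part 2 gives dominance, and Part 4 gives the gain. With more candidates, the difficulty is that a transfer of mass within one pair must remain private as all the other losses change.

## 5 A black-box mechanism: $M^{\rm three}$

We now allow an arbitrary prior. The mechanism $M^{\rm three}$ is the following.

> Draw $X,Y,Y'$ independently from $G_D$. If $Y=Y'$, output $Y$ with probability $\frac14\min\{1,\pi_X/\pi_Y\}$. In all remaining cases, output $X$.

Almost surely, $Y=Y'$ occurs only at an atom, so the ratio is defined. For a uniform prior, this is a lazy step of the three-majority dynamics (Becchetti et al., 2014). The correction for the prior is the acceptance ratio of Metropolis et al. (1953), with the roles of the current and proposed points exchanged.

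Write $P=G_D$ and $P_h=P(\{h\})$, and let $\mu_{s\to r}=\min\{1,\pi_s/\pi_r\}$. On sets containing no atoms, $M^{\rm three}_D$ agrees with $P$. For an atom $r$, the output probability is
$$M_r=P_r\Big(1+\frac{A-B}4\Big),\qquad A=P_r\sum_{s\ne r}P_s\,\mu_{s\to r},\qquad B=\sum_{s\ne r}P_s^2\,\mu_{r\to s}, \tag{2}$$
where the sums range over atoms.

### 5.1 Privacy

When the weight of an atom grows, the normalizing constant of $G$ grows too, so $G$ leaves some of its privacy budget unused. The proof shows that this slack pays for the correction in (2).

**Theorem 2.** *For every prior, $M^{\rm three}$ is stable, and hence private.*

*Proof.* Fix $L,L'$ and let $\tau=\varepsilon\operatorname{osc}(L-L')$. Up to an additive constant, $\varepsilon(L-L')=\tau f$ for some $f:H\to[0,1]$. The distributions $P^t\propto e^{tf}G_L$, for $0\le t\le\tau$, run from $G_L$ to $G_{L'}$. Since $G$ is stable, it suffices to show that $\frac d{dt}\ln M_r\le1$ for every atom $r$.

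We drop the superscript $t$ and write $\bar f=\mathbb E_Pf$. Then $\dot P_s=P_s(f(s)-\bar f)$. In particular $|\dot P_s|\le e^\tau P^0_s$, so the sums in (2) can be differentiated term by term. Using $P_rf(r)\le\bar f$, we get
$$\dot A=P_r\sum_{s\ne r}P_s\,\mu_{s\to r}\big(f(r)+f(s)-2\bar f\big)\le P_r\big(f(r)+\bar f\big)\le(1+P_r)\bar f,$$
$$-\dot B=2\sum_{s\ne r}P_s^2\,\mu_{r\to s}\big(\bar f-f(s)\big)\le2B\bar f .$$
Since $B\le1-P_r$, we have $1+P_r+2B\le4-B\le4+A-B$. Therefore
$$\frac d{dt}\ln M_r=f(r)-\bar f+\frac{\dot A-\dot B}{4+A-B}\le f(r)\le1.\qquad\blacksquare$$

### 5.2 Error

**Theorem 3.** *$M^{\rm three}$ stochastically dominates $G$. Its error is strictly smaller on every dataset for which two atoms have different losses.*

*Proof.* The net probability moved from an atom $s$ to an atom $r$ is
$$F_{s\to r}=\tfrac14\big(P_sP_r^2\mu_{s\to r}-P_rP_s^2\mu_{r\to s}\big)=\tfrac14P_rP_s\min\{\pi_r,\pi_s\}\Big(\frac{P_r}{\pi_r}-\frac{P_s}{\pi_s}\Big).$$
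Because $P_h/\pi_h\propto e^{-\varepsilon L_D(h)}$, this has the sign of $L_D(s)-L_D(r)$. Thus every net transfer goes toward smaller loss, which gives stochastic dominance. The error decreases by $\sum_{\{r,s\}}F_{s\to r}\,(L_D(s)-L_D(r))$, and every pair with different losses contributes a positive term. ∎

## 6 The optimal gain: $M^{\rm pair}$

In this section, $H$ is finite and $\pi$ has full support.

### 6.1 Construction

We apply the rule of Section 4 to the two most likely candidates, and phase it out as the others gain weight.

Let $w_h=\pi_he^{-\varepsilon L(h)}$. For distinct $r,s$, set $u=w_r$, $v=w_s$, and $y=\sum_{h\ne r,s}w_h$. Define
$$K_{rs}=\max\Big\{0,\;1-\frac{15y}u-\frac{15y}v-\frac{5y}{u+v}\Big\},\qquad \Gamma_{rs}=\Lambda_a(p)-p,$$
where $a=\pi_r/(\pi_r+\pi_s)$ and $p=u/(u+v)$. The mechanism is
$$M^{\rm pair}_L(r)=G_L(r)+\sum_{s\ne r}K_{rs}\Gamma_{rs}.$$
These values sum to one, because $K$ is symmetric and $\Gamma$ is antisymmetric. If $K_{rs}>0$, then $y<\min\{u,v\}$, so $r$ and $s$ have the two largest weights. Hence at most one pair is active, and the mechanism runs in time $O(|H|)$.

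**Theorem 4.** *$M^{\rm pair}$ assigns positive probability to every candidate, is stable, and stochastically dominates $G$.*

Dominance follows from Lemma 1(2), since the only transfer goes toward the smaller loss. Positivity and stability are proved in Appendix A.2.

### 6.2 Error and optimality

Call a sequence of datasets *$(r,s)$-separated* if, along the sequence,
$$d:=L_D(s)-L_D(r)\to\infty\qquad\text{and}\qquad L_D(h)-L_D(s)\to\infty\ \text{ for all }h\ne r,s.$$

**Theorem 5.** *Let $a=\pi_r/(\pi_r+\pi_s)$. Along every $(r,s)$-separated sequence:*

1. *$\operatorname{err}(M^{\rm pair};D)/\operatorname{err}(G;D)\to\kappa(a)$.*
2. *Every private $M$ that dominates $G$ satisfies $\liminf\operatorname{err}(M;D)/\operatorname{err}(G;D)\ge e^{-2\varepsilon}\kappa(a)$.*
3. *If $M$ is also stable, the factor $e^{-2\varepsilon}$ can be removed.*

*Proof.* We have $G_D(r)\to1$. A candidate that trails $s$ by $g$ contributes $O((d+g)e^{-\varepsilon(d+g)})=o(de^{-\varepsilon d})$ to the error of $G$. Hence
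$$\operatorname{err}(G;D)=(1+o(1))\,d\,G_D(s)=(1+o(1))\,\frac{1-a}a\,de^{-\varepsilon d}. \tag{3}$$

*Part 1.* Since $y/v\to0$ and $v/u\to0$, we have $K_{rs}\to1$, $p\to1$, and $G_D(s)=(1+o(1))(1-p)$. Lemma 1(4) gives $\Gamma_{rs}/(1-p)\to1-\kappa(a)$, so $M^{\rm pair}_D(s)/G_D(s)\to\kappa(a)$. Candidates outside the pair keep their probabilities under $G$, and the claim follows from (3).

*Part 2.* We add records until $r$ is slightly worse than $s$. Fix $\delta>0$ and let $k=\lceil d+\delta\rceil$. For $0\le i\le k$, let $D^i$ consist of $D$ and $k-i$ copies of the record $\frac{d+\delta}k\mathbf 1_{\{r\}}$. Write $x_i=M_{D^i}(r)$.

In $D^0$, candidate $s$ is eventually the best, $r$ trails it by $\delta$, and the others trail it by amounts tending to infinity. Dominance gives
$$\delta x_0\le\operatorname{err}(M;D^0)\le\operatorname{err}(G;D^0)\le\delta a+o(1).$$
Thus $x_0\le a+o(1)$. For any fixed integer $j\ge0$, two applications of group privacy give
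$$1-x_k\ge e^{-(k-j)\varepsilon}(1-x_j)\ge e^{-k\varepsilon}\Big[e^{j\varepsilon}\big(1-ae^{j\varepsilon}\big)-o(1)\Big]. \tag{4}$$
If $a\ge\frac12$, take $j=0$. Otherwise take $j$ such that $ae^{j\varepsilon}\in(e^{-\varepsilon}/2,\,1/2]$. In both cases,
$$e^{j\varepsilon}\big(1-ae^{j\varepsilon}\big)\ge e^{-\varepsilon}\kappa(a)\frac{1-a}a .$$
Now $\operatorname{err}(M;D)\ge d(1-x_k)$ and $k\le d+\delta+1$. Comparing with (3), the lower limit of the ratio is at least $e^{-(2+\delta)\varepsilon}\kappa(a)$. Let $\delta\to0$.

*Part 3.* For a stable mechanism, (4) also holds for real $j$ and $k$. Take $k=d+\delta$, and when $a<\frac12$ choose $j$ with $ae^{j\varepsilon}=\frac12$. Both rounding losses disappear. ∎

By (2), the corresponding limit for $M^{\rm three}$ is $1-\frac14\min\{1,\pi_s/\pi_r\}$. Since $1-\kappa(a)\le\min\{1,\pi_s/\pi_r\}$, three draws already obtain at least a quarter of the saving of $M^{\rm pair}$.

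## 7 Application: Private learning with a prior

In learning, $H$ is a hypothesis class, each record is the loss function of one example, and $G_D$ is the Gibbs posterior. Replacing $G$ by either of our mechanisms preserves privacy and every upper tail bound on the empirical risk. For large samples the gain also appears in the population risk.

**Corollary 6.** *Let $H$ be finite, let $\pi$ have full support, and let the records be i.i.d. Suppose the population risk has a unique minimizer $r$ and a unique runner-up $s$. Consider the expected excess risk of the output, conditional on the sample. Almost surely, the ratio of this quantity for $M^{\rm pair}$ to that for $G$ tends to $\kappa(\pi_r/(\pi_r+\pi_s))$. This holds for both empirical and population risk.*

*Proof.* By the strong law of large numbers, the growing sample is almost surely $(r,s)$-separated. The empirical statement is Theorem 5(1). Its proof also shows that $M^{\rm pair}_D(s)/G_D(s)$ has the stated limit, and that both mechanisms give probability $o(G_D(s))$ to $H\setminus\{r,s\}$. This gives the population statement. ∎

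For example, take a description-length prior $\pi_h\propto2^{-|h|}$. If the best hypothesis is $j\ge0$ bits longer than the runner-up, the limiting ratio is $(1+2^{-j})/4$. The gain is therefore largest when the prior favors the wrong hypothesis.

## 8 Impossibility of further improvement

Throughout this section, $R=\operatorname{osc}L_D$. Primes denote the output distributions after records have been added to $D$.

### 8.1 Admissibility

The main step is to make a very small set so valuable that it controls the expected loss, while keeping it unlikely under $G$. In this regime $G$ spends almost all of its privacy budget on that set, and a dominating mechanism must keep pace. This is a private counterpart of the rare-candidate test of Bhaskara et al. (2026).

**Lemma 7.** *If a private $M$ dominates $G$, then $M_D(A)\ge G_D(A)$ for every $D$ and every measurable $A$ containing no atoms.*

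*Proof.* Assume $g=G_D(A)>0$. For an integer $k\ge1$, split $A$ into $N=\lceil e^{k\varepsilon}\sqrt k\,\rceil$ parts of equal $G_D$-measure, and let $z=e^{k\varepsilon}g/N$.

Fix a part $B$ and add $k$ copies of the record $\mathbf 1_{H\setminus B}$. Then $G'(B)\ge z/(1+z)$. Dominance on the new dataset implies
$$\inf L_D+k\,(1-M'(B))\le\sup L_D+k\,(1-G'(B)),$$
so $M'(B)\ge G'(B)-R/k$. By group privacy,
$$M_D(B)\ge e^{-k\varepsilon}\Big(\frac z{1+z}-\frac Rk\Big)=\frac gN\Big(\frac1{1+z}-\frac R{kz}\Big).$$
Sum over the $N$ parts and let $k\to\infty$. Since $z\to0$ and $kz\to\infty$, we obtain $M_D(A)\ge g$. ∎

**Lemma 8.** *If a private $M$ stochastically dominates $G$, then*
$$M_D(B)\le\frac{G_D(B)}{1-G_D(B)}\qquad\text{whenever }G_D(B)<1. \tag{5}$$
*Moreover, $M_D$ and $G_D$ agree on every measurable set containing no atoms.*

*Proof.* Add $k>R$ copies of $\mathbf 1_B$. Then $B$ is exactly the set on which the new loss is at least $\inf L_D+k$. Hence
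$$M'(B)\le G'(B)\le e^{-k\varepsilon}\frac{G_D(B)}{1-G_D(B)},$$
and group privacy gives (5).

If $A$ contains no atoms, split it into $N\ge2$ parts of equal measure and sum (5). This gives $M_D(A)\le G_D(A)/(1-1/N)$. Let $N\to\infty$ and combine with Lemma 7. ∎

A single atom is enough to improve the expected loss, as we show in Appendix A.3.

**Lemma 9.** *If $0<\pi_r<1$ for some $r$, then a stable mechanism strictly dominates $G$.*

**Theorem 10.** *For every $\varepsilon>0$:*

1. *$G$ is admissible if and only if $\pi$ is atomless or a point mass.*
2. *$G$ is stochastically admissible if and only if $\pi$ has at most one atom.*

*Proof.* For Part 1, let a private $M$ dominate $G$. If $\pi$ is atomless, Lemma 7 gives $M_D\ge G_D$ on every event, so $M=G$. If $\pi$ is a point mass at $r$, add $k>R$ copies of $\mathbf 1_{H\setminus\{r\}}$. Now $r$ is the unique minimizer and $G$ has zero error, so $M'(H\setminus\{r\})=0$. Group privacy gives $M_D(H\setminus\{r\})=0$, and again $M=G$. Lemma 9 covers all other priors.

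For Part 2, suppose there is at most one atom. By Lemma 8, a stochastically dominating private mechanism agrees with $G$ away from that atom, and therefore everywhere. If there are at least two atoms, Theorems 2 and 3 give a strict improvement. ∎

The atomless case needs only simple records. On $H=[0,1]$, we can take $A$ and its parts in Lemma 7 to be intervals. Thus the exponential mechanism with Lebesgue prior is already admissible for the task of choosing a point that lies in as many of the users' intervals as possible.

### 8.2 Limits on every dataset

**Theorem 11.** *If a private $M$ stochastically dominates $G$, then for every $D$:*

1. *The total variation distance between $M_D$ and $G_D$ is at most $2\sum_hG_D(\{h\})^2$.*
2. *$\operatorname{err}(M;D)\ge\operatorname{err}(G;D)/(4e^\varepsilon)$.*
3. *If $\pi$ is uniform on a finite $H$, then $\operatorname{err}(M;D)\ge\operatorname{err}(G;D)/(1+e^\varepsilon)$.*

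*Proof.* *Part 1.* By Lemma 8, only atoms can gain mass. By (5), an atom with $G_D$-mass $p\le\frac12$ gains at most $p^2/(1-p)\le2p^2$. An atom with $p>\frac12$ gains at most $\frac12\le2p^2$.

*Part 2.* It suffices to prove $M_D(B)\ge g/(4e^\varepsilon)$ whenever $g=G_D(B)>0$. Let $\rho=(1-g)/g$. Add $k\ge0$ copies of $\mathbf 1_{H\setminus B}$ and apply (5) to $H\setminus B$ on the new dataset. With group privacy, this gives
$$M_D(B)\ge e^{-k\varepsilon}\big(1-e^{-k\varepsilon}\rho\big).$$
If $\rho\le\frac12$, then $k=0$ gives $M_D(B)\ge\frac12$. Otherwise choose $k$ with $e^{-k\varepsilon}\rho\in(e^{-\varepsilon}/2,\,1/2]$. Then $M_D(B)\ge1/(4e^\varepsilon\rho)\ge g/(4e^\varepsilon)$.

*Part 3.* Fix $h$ and add $k=\lfloor L_D(h)-\min L_D\rfloor+1$ copies of $\mathbf 1_{H\setminus\{h\}}$. Then $h$ is the unique minimizer, so $M'(h)\ge G'(h)$. Since $\pi$ is uniform, $e^{k\varepsilon}G_D(h)\le e^\varepsilon\max_jG_D(j)\le e^\varepsilon$. Hence
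$$M_D(h)\ge e^{-k\varepsilon}G'(h)\ge\frac{G_D(h)}{1+e^{k\varepsilon}G_D(h)}\ge\frac{G_D(h)}{1+e^\varepsilon}.\qquad\blacksquare$$

Part 1 explains why $M^{\rm three}$ relies on collisions: when two draws rarely coincide, no stochastically dominating private mechanism can differ much from $G$. By Theorem 5, the constants $4$ and $2$ in Parts 2 and 3 are sharp as $\varepsilon\to0$.

### 8.3 Bounded range

A private mechanism has *$\varepsilon$-bounded range* if, for each pair of neighboring datasets, its log-likelihood ratio lies in an interval of length $\varepsilon$. The exponential mechanism has this property, which yields better composition bounds (Durfee and Rogers, 2019). No improvement can retain it.

**Theorem 12.** *For every prior, the only $\varepsilon$-bounded-range mechanism that dominates $G$ is $G$ itself.*

*Proof.* Let $M$ be such a mechanism and let $r$ be an atom. Add $k>R$ copies of $\mathbf 1_{H\setminus\{r\}}$. Every other candidate now trails $r$ by between $k-R$ and $k+R$, so dominance gives
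$$(k-R)(1-M'(r))\le(k+R)(1-G'(r)).$$
Under bounded range, one record changes the odds of an event by a factor of at most $e^\varepsilon$. As $k\to\infty$, it follows that
$$\frac{1-M_D(r)}{M_D(r)}\le e^{k\varepsilon}\frac{1-M'(r)}{M'(r)}\le(1+o(1))\,e^{k\varepsilon}\frac{1-G'(r)}{G'(r)}=(1+o(1))\frac{1-G_D(r)}{G_D(r)}.$$
Thus $M_D(r)\ge G_D(r)$ for every atom. Together with Lemma 7, this gives $M_D=G_D$. ∎

## 9 Conclusion

The atoms of the prior decide whether the exponential mechanism can be improved on every input. An atomless prior leaves no room for improvement. One atom of mass less than one allows a smaller expected loss, and two atoms allow a better loss distribution.

Some questions remain. We do not claim that $M^{\rm three}$ or $M^{\rm pair}$ is itself admissible. Is there an efficient admissible improvement for every finite prior? What is the optimal gain when several candidates tie for second place? How does the characterization change when records are restricted to convex Lipschitz losses?

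## References

- F. Aldà and H. U. Simon. On the optimality of the exponential mechanism. CSCML, 2017.
- R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.
- L. Becchetti, A. Clementi, E. Natale, F. Pasquale, R. Silvestri, and L. Trevisan. Simple dynamics for plurality consensus. SPAA, 2014.
- A. Benvenuti, H. Rao, and M. Hale. Differential privacy for symbolic trajectories via the permute-and-flip mechanism. arXiv:2603.28903, 2026.
- A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Adaptive weighted averaging. arXiv, June 2026.
- K. Chaudhuri, D. Hsu, and S. Song. The large margin mechanism for differentially private maximization. NeurIPS, 2014.
- D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam. Differentially private partition selection. PoPETs, 2022.
- Z. Ding et al. The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. arXiv:2105.07260, 2021.
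- D. Durfee and R. Rogers. Practical differentially private top-k selection with pay-what-you-get composition. NeurIPS, 2019.
- A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC, 2009.
- M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? FOCS, 2008.
- R. McKenna and D. Sheldon. Permute-and-flip: A new mechanism for differentially private selection. NeurIPS, 2020.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- N. Metropolis, A. Rosenbluth, M. Rosenbluth, A. Teller, and E. Teller. Equation of state calculations by fast computing machines. Journal of Chemical Physics, 1953.
- Y.-X. Wang, S. Fienberg, and A. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.
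- X. Zhao, L. Li, and Y.-X. Wang. Permute-and-flip: An optimally stable and watermarkable decoder for LLMs. arXiv:2402.05864, 2024.

## A Missing proofs

### A.1 Proofs from Section 4

*Proof of Lemma 1.* Part 1 is the identity $\Phi'=\min\{\Phi,1-\Phi\}$. It implies that $\operatorname{logit}\Lambda$ has derivative $1/\max\{\Lambda,1-\Lambda\}>1$ with respect to $\operatorname{logit}p$. Since $\Lambda_a(a)=a$, Part 2 follows.

The offset $b=\Phi^{-1}(a)-\operatorname{logit}a$ equals $\ln(2(1-a))$ for $a\le\frac12$ and $-\ln(2a)$ for $a\ge\frac12$. For $p$ near one, $1-\Lambda=e^{-b}(1-p)/(2p)$. Since $e^{-b}/2=\kappa(a)$, this proves Part 4.

For Part 3, let $\omega=p/(1-p)$. Since $|b|\le\ln2$,
$$\Phi(\ln(\omega/2))\le\Lambda\le\Phi(\ln(2\omega)).$$
The left side is at least $\min\{\omega/4,1/2\}\ge p/4$, so $\Gamma\ge-\frac34p$. Because $\Phi(x)\le e^x/2$ everywhere, $\Lambda\le\omega$, which gives $\Gamma\le p^2/(1-p)$. For $p\le\frac13$, this is at most $p/2$. For $p>\frac13$, we have
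$$\Lambda\le1-\frac{1-p}{4p}\le\frac85p,$$
where the last step holds because $32p^2-25p+5$ has no real roots. ∎

### A.2 Proofs from Section 6

*Proof of Theorem 4.* Fix a candidate $r$ and write $M=M^{\rm pair}_L(r)$. As a function of $(\ln w_h)_{h\in H}$, it is locally Lipschitz and unchanged by a common shift. We show that $M>0$ and that the gradient of $\ln M$ has $\ell_1$-norm at most $2$ almost everywhere. Then $\ln M$ is $2$-Lipschitz in the supremum norm, and shift invariance gives stability.

The boundaries of the regions $\{K_{ij}>0\}$ have measure zero. If $r$ is not in an active pair, then $M=G_L(r)>0$. Away from the boundaries, the gradient of $\ln M$ is then $\mathbf 1_{\{r\}}-G_L$, whose norm is at most $2$.

Suppose now that $K=K_{rs}>0$. Let $\partial_u,\partial_v,\partial_y$ denote $u\frac\partial{\partial u}$, $v\frac\partial{\partial v}$, and $y\frac\partial{\partial y}$. The other candidates enter only through $y$, so the gradient of $M$ has norm $|\partial_uM|+|\partial_vM|+|\partial_yM|$. These three derivatives sum to zero. It therefore suffices to bound each of them in absolute value by $M$.

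*Notation and basic bounds.* Set
$$x=\frac y{u+v},\qquad\alpha=\frac1{1+x},\qquad\Lambda=\Lambda_a(p),\qquad\Gamma=\Lambda-p,\qquad\lambda=\min\{\Lambda,1-\Lambda\}.$$
Then
$$M=\alpha p+K\Gamma,\qquad K=1-\frac{15x}{p(1-p)}-5x .$$
Since $K>0$, we have $x<\frac1{65}$ and $\alpha>\frac9{10}$. Lemma 1(3) gives $|\Gamma|\le\frac34p$, so
$$M\ge\alpha p-K|\Gamma|\ge\frac p{10}+(1-K)|\Gamma|>0. \tag{6}$$
From $\alpha^2\ge1-2x$ we also get
$$(\alpha^2-K)p^2\ge\frac{15xp}{1-p}+3xp^2. \tag{7}$$
In particular, $K\le\alpha^2\le\alpha$. Finally,
$$\partial_uK=\frac{15x}p+5xp\qquad\text{and}\qquad\partial_vK=\frac{15x}{1-p}+5x(1-p)$$
are nonnegative and sum to $1-K$.

*The derivative in $y$.* We have $\partial_yM=-\alpha(1-\alpha)p-(1-K)\Gamma$. By (6), $|\partial_yM|\le M$.

*The derivative in $u$.* By Lemma 1(1),
$$\partial_uM=\alpha p(1-\alpha p)-Kp(1-p)+K\lambda+\Gamma\,\partial_uK .$$
The first two terms have a nonnegative sum, so $\partial_uM\ge-(1-K)|\Gamma|\ge-M$. In the other direction,
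$$M-\partial_uM=(\alpha^2-K)p^2+K(\Lambda-\lambda)-\Gamma\,\partial_uK .$$
The two upper bounds in Lemma 1(3) give
$$\Gamma\,\partial_uK\le\frac{15x}p\cdot\frac{p^2}{1-p}+5xp\cdot\frac{3p}5=\frac{15xp}{1-p}+3xp^2 .$$
By (7) and $\lambda\le\Lambda$, we conclude that $\partial_uM\le M$.

*The derivative in $v$.* Similarly,
$$\partial_vM=-(\alpha^2-K)p(1-p)-K\lambda+\Gamma\,\partial_vK\le(1-K)|\Gamma|\le M .$$
For the lower bound, write $M=(\alpha-K)p+K\Lambda$. Using $\alpha\ge\alpha^2$, $\Lambda\ge\lambda$, and (7), we obtain
$$M+\partial_vM\ge(\alpha^2-K)p^2-|\Gamma|\,\partial_vK\ge\frac{15xp}{1-p}-\frac{3p}4\cdot\frac{20x}{1-p}=0.\qquad\blacksquare$$

### A.3 Proofs from Section 8

*Proof of Lemma 9.* We treat $H\setminus\{r\}$ as a single competitor to $r$. Let
$$a=\pi_r,\qquad u=ae^{-\varepsilon L(r)},\qquad v=\int_{H\setminus\{r\}}e^{-\varepsilon L}\,d\pi,\qquad p=\frac u{u+v}.$$
The mechanism outputs $r$ with probability $\theta=\min\{p,\Lambda_a(p)\}$. Otherwise it samples from $Q=G_L(\,\cdot\mid H\setminus\{r\})$.

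*Stability.* By Lemma 1(1), the derivative of $\theta$ with respect to $\ln(u/v)$ lies in $[0,\min\{\theta,1-\theta\}]$, except at the single kink $p=a$. Hence $\theta/u$ and $(1-\theta)/v$ are nonincreasing in both $u$ and $v$. They are also homogeneous of degree $-1$. The output density with respect to $\pi$ is $e^{-\varepsilon L(h)}$ times one of these two functions.

The mechanism is unchanged by shifting $L$, so we may assume $0\le L'-L\le t$, where $t=\operatorname{osc}(L-L')$. Passing from $L$ to $L'$ multiplies the first factor of the density by a number in $[e^{-\varepsilon t},1]$ and the second by a number in $[1,e^{\varepsilon t}]$. This proves stability.

*Dominance.* By Lemma 1(2), the mechanism equals $G_L$ when $p\ge a$. When $p<a$, it moves positive mass from $r$ to $Q$. In that case, Jensen's inequality gives
$$e^{\varepsilon\,\mathbb E_QL}\le\mathbb E_Q\,e^{\varepsilon L}=\frac{1-a}v<\frac au=e^{\varepsilon L(r)},$$
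so the error strictly decreases. The case $p<a$ occurs for the dataset consisting of the single record $\mathbf 1_{\{r\}}$. ∎
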